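\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\allowdisplaybreaks

\begin{document}
\title{CSI Accuracy versus Block-Size in Rateless Downlink Control:
Tight Bounds for I.I.D.\ Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with imperfect channel state information (CSI) can approach
the optimal downlink utility by estimating the channel better or by using
longer rateless codes. Sun, Koksal, Lee, and Shroff showed that block-size
$L$ gives a utility gap of $O(1/L)$, whatever the CSI error $\sigma$. We ask
\emph{how small the gap can be when both resources are used}. We consider
identical receivers with i.i.d.\ Rayleigh fading, Gaussian CSI error, one
coded packet per slot, no decoder feedback other than acknowledgments, and a
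bound $L$ on both message size and mean block-size. With one decoder buffer
per receiver, as in their system, the optimal gap is
$\Theta(\min\{\sigma\sqrt{\ln(e/\sigma)},1/L\})$ for $e^{-L}\le\sigma\le1$.
No policy then improves on the better of fixed-rate and plain rateless coding
by more than a constant factor. A second buffer changes this. If
$\sigma\ge L^{-3}$ and $\sigma^2$ is below the water-filling cutoff by a fixed
margin, the optimal gap is
$\Theta(L^{-3}+\min\{\sigma/L,\sqrt{\sigma}L^{-5/4}\})$ with two buffers, or
with any larger fixed number. If $\sigma^2$ is above the cutoff by a fixed
margin, the gap is $\Theta(1/L)$ with any number of buffers.
\end{abstract}

\section{Introduction}

Rateless codes let a base station operate without accurate channel state
information (CSI). A receiver collects coded packets until their mutual
information covers the message, and then returns an acknowledgment (ACK).
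The price is the unused part of the last packet. Sun, Koksal, Lee, and Shroff
\cite{Sun} built a cross-layer controller on this principle. Its utility is
within $O(1/L)$ of that of infinite block-size codes, where $L$ is the mean
block-size.

This guarantee does not improve with the CSI. Yet the gap is zero for perfect
CSI, and the simulations of \cite{Sun} switch to a different encoding rule at
that single point. Fixed-rate codes behave in the opposite way: they gain from
a small CSI error $\sigma$, but make no use of $L$. This suggests a question:
``can good CSI and long codes reinforce each other?'' We show that the answer
depends on whether a receiver can keep a second code open.

Throughput under mutual information accumulation was analyzed in
\cite{Caire,Wu} for hybrid ARQ (HARQ), in \cite{Mehr} with downlink
scheduling, and in \cite{Tuninetti} with partial CSI and power control. The
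negative result closest to ours is that of Sassioui \emph{et al.}
\cite{Sassioui}, who showed that adding conventional HARQ to rate adaptation
can lower the throughput at high SNR. The loss in the last packet can be
reduced by varying the packet length \cite{Szcz}, by sharing a slot among
messages \cite{Jabi1}, or by encoding messages jointly with the help of
delayed CSI \cite{Jabi2,Trill}. These methods change the packet format, and
several also need richer feedback. We keep both as in \cite{Sun}. We know of
no earlier bounds on the optimal gap that match in both $\sigma$ and $L$.

Lower bounds are delicate here, because a policy may adapt powers, schedules,
and message sizes to the whole history of a partially observed system. We
treat identical receivers with i.i.d.\ Rayleigh fading and Gaussian CSI error,
with message size and mean block-size at most $L$. The contributions are as
follows.
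\begin{itemize}
\item With one decoder buffer per receiver, the optimal gap is
$\Theta(\min\{\sigma\sqrt{\ln(e/\sigma)},1/L\})$ for $e^{-L}\le\sigma\le1$
(Theorem~\ref{thm:one}). Thus the order $1/L$ of \cite{Sun} cannot be improved
until the CSI is so good that fixed-rate codes already attain it.

\item We give a two-buffer algorithm whose gap is
$O(L^{-3}+\min\{\sigma/L,\sqrt\sigma L^{-5/4}\})$ when $\sigma^2$ is below the
water-filling cutoff by a fixed margin (Theorem~\ref{thm:alg}). At
$\sigma=1/L$, it reduces the gap from $1/L$ to $1/L^2$. For a fixed small
$\sigma$, it reduces the gap from $1/L$ to $L^{-5/4}$.

\item Under the same condition, and for $\sigma\ge L^{-3}$, no policy with a
fixed number of buffers has a gap of smaller order. When $\sigma^2$ is above
the cutoff by a fixed margin, even unlimited buffers leave a gap of order
$1/L$ (Theorem~\ref{thm:many}).
\end{itemize}

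\section{Problem Formulation}

One transmitter serves $S\ge1$ receivers with saturated sources. The channel
of receiver $s$ in slot $t$ is
\begin{equation}
h_s[t]=\sqrt\rho\,\hat h_s[t]+\sigma z_s[t],\qquad \rho=1-\sigma^2,
\end{equation}
where $0<\sigma\le1$ and all $\hat h_s[t]$, $z_s[t]$ are independent
$\mathcal{CN}(0,1)$. The transmitter sees the estimates $\hat h_s[t]$ at the
start of the slot. It may then send one packet, to one receiver, with power
$P[t]\le P_{peak}$. The packet carries the mutual information
$I=\ln(1+|h_s[t]|^2P[t])$. This is the simulation channel of \cite{Sun},
taken i.i.d.\ in time and without clipping of $I$. For a given
$P_{av}\in(0,P_{peak})$, we require
\begin{equation}\label{eq:power}
\limsup_{T\to\infty}\frac1T\sum_{t<T}E\{P[t]\}\le P_{av}.
\end{equation}

\subsection{Rateless Codes and Decoder Buffers}

Each packet belongs to one code. The transmitter \emph{opens} a code by
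choosing a message size $M\ge0$, in the units of $I$, and sending the first
packet. The \emph{residual} $R$ of the code is $M$ minus the information
received for it. When a packet makes $R\le0$, the message is delivered and an
ACK is returned. The transmitter may also \emph{drop} an open code, which then
delivers nothing.

Each receiver has $m$ buffers, so at most $m$ of its codes are open at once.
A policy may use past and present estimates, past ACKs, and private
randomness. Both the rateless and the fixed-rate schemes of \cite{Sun} have
$m=1$.

\subsection{Decoding Complexity Constraint}

The block-size of a code is its number of packets. For $L\ge1$, a policy is
\emph{admissible} if it satisfies \eqref{eq:power}, its long-run mean
block-size is at most $L$, and
\begin{equation}\label{eq:cap}
M\le L\quad\text{for every code.}
\end{equation}
The algorithm of \cite{Sun} enforces \eqref{eq:cap}, up to a constant factor,
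through its parameter $M_{\max}$. The optimization problem stated there
constrains only the mean. A mean constraint alone lets a policy send most of
its data in arbitrarily long codes, padded by many short ones. Our lower
bounds rely on \eqref{eq:cap} and do not use the mean constraint.

\subsection{The Utility Gap}

Let $\overline x_s$ be the lower limit of the expected amount delivered per
slot to receiver $s$. The network utility is $\sum_sU(\overline x_s)$, where
$U$ is concave and differentiable, with $0<U'<\infty$ on $[0,\infty)$.

Let $\gamma_s=\rho|\hat h_s|^2+\sigma^2$ be the predicted gain, and let
$\gamma^*=\max_s\gamma_s$. A slot \emph{belongs} to the receiver attaining
$\gamma^*$, with ties broken uniformly. The \emph{mean} of a packet is
$\mu(\gamma,P)=E\{I\,|\,\gamma,P\}$. It is increasing in $\gamma$ and strictly
concave in $P$. Define
\begin{equation}
\phi(\gamma)=\max_{0\le P\le P_{peak}}\{\mu(\gamma,P)-\lambda P\}.
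\end{equation}
Let $P^*(\gamma)$ be the maximizer, and let
$\mu^*(\gamma)=\mu(\gamma,P^*(\gamma))$. The \emph{water-filling cutoff}
$\lambda>0$ is chosen so that $E\{P^*(\gamma^*)\}=P_{av}$.

Since $\partial_P\mu(\gamma,0)=\gamma$, we have $P^*(\gamma)>0$ exactly when
$\gamma>\lambda$. A slot with $\gamma^*\le\lambda$ is \emph{idle}. Every other
slot has a \emph{natural packet}, sent to its owner with power
$P^*(\gamma^*)$. Infinite block-size codes are optimally used on the natural
packets, and give each receiver the rate $x^*=E\{\mu^*(\gamma^*)\}/S$. We
study
\begin{equation}
G_m(\sigma,L)=SU(x^*)-\sup\sum_sU(\overline x_s),
\end{equation}
where the supremum is over admissible policies with $m$ buffers. We write
\begin{equation}
\ell=\sqrt{\ln(e/\sigma)},\qquad
g=\min\{\sigma/L,\ \sqrt\sigma L^{-5/4}\}.
\end{equation}

Throughout, $c$ and $C$ are positive constants that may change from line to
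line. Constants depend only on $S,U,P_{av},P_{peak}$ and, where these appear,
on a margin $\zeta$ and a finite $m$. They never depend on $\sigma$, $L$, the
policy, or the horizon.

\subsection{Loss Accounting and Packet Lists}\label{sec:lists}

The \emph{regret} of a slot carrying a packet of mean $\mu$ and power $P$ is
\[
d=\phi(\gamma^*)-(\mu-\lambda P)\ge0,
\]
with $\mu=P=0$ if nothing is sent. The \emph{waste} of a decoded code is its
overshoot, that is, the information received in excess of $M$. The waste of a
dropped code is all the information it received. Let $\Lambda_T$ be the
expected total regret and waste in $T$ slots, where codes still open at time
$T$ count as dropped.

\begin{lemma}\label{lem:acc}
Every admissible policy has a utility gap of at least
$c\limsup_T\Lambda_T/T$. If its time averages converge, its rates are equal,
and its average power is $P_{av}$, then its gap is at most
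$C\lim_T\Lambda_T/T$.
\end{lemma}
\begin{proof}
The expected amount delivered in $T$ slots is
$TE\{\phi(\gamma^*)\}+\lambda\sum_{t<T}E\{P[t]\}-\Lambda_T$. Also
$E\{\phi(\gamma^*)\}+\lambda P_{av}=Sx^*$. Hence
$Sx^*-\sum_s\overline x_s\ge\limsup_T\Lambda_T/T$, with equality in the second
case. The claims follow from the concavity of $U$ and
$x^*\le\ln(1+SP_{peak})$.
\end{proof}

The following construction isolates one code from the rest of the system.
Give the $j$th opened code its own independent copy of the errors $z[t]$. This
does not change the law of the system, since only one code is served per slot.
Fix $j$, and condition on all estimates, the private randomness, and the
errors of all other codes. Now run the policy with the ACK of code $j$
suppressed. This determines $M$ and a finite \emph{list} of pairs
$(\gamma_k,P_k)$, ending in a drop. The true system follows this list until
code $j$ is decoded. Under the conditioning, the information values $I_k$ on
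the list are independent, with means $\mu_k=\mu(\gamma_k,P_k)$.

We also need some channel estimates.

\begin{lemma}\label{lem:ch}
Let $y(\gamma)=1-\lambda/\gamma$.
\begin{enumerate}
\item[(a)] A packet with given $\gamma$ and $P>0$ satisfies
\begin{gather*}
\mu\le\gamma P,\qquad|\mu-\ln(1+\gamma P)|\le C\sigma,\\
\Pr\{I\ge\mu/2\}\ge1/8,\qquad E\{I-R\,|\,I\ge R\}\le\gamma P
\end{gather*}
for every $R\ge0$.
\item[(b)] The total information of $n$ given packets differs from its mean by
at least $x\sigma\sqrt n$ with probability at most $2e^{-x^2/P_{peak}}$.
\item[(c)] For a constant $c_1\le1$, we have $\phi\ge c_1(y^+)^2$. Also
$P^*\le y^+/\lambda$.
\item[(d)] We have $c\le\lambda\le1/P_{av}$ and $c\le x^*\le C$. There are
constants $\rho_0,\zeta_0>0$ such that $\rho<\rho_0$ implies
$\sigma^2\ge\lambda+\zeta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ch}.
\end{proof}

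\section{Cross-layer Control with Two Buffers}

In this section, we assume that $\sigma^2\le\lambda-\zeta$ for a fixed
$\zeta>0$. By Lemma~\ref{lem:ch}(d), this covers all sufficiently small
$\sigma$ when $\zeta$ is small, and it implies $\rho\ge\rho_0$. Slots near the
cutoff then provide small packets at little cost.

\begin{lemma}\label{lem:weak}
There is a constant $a>0$ such that the following hold for each receiver $s$.
\begin{enumerate}
\item[(a)] For any interval $B\subset(0,4a]$, a slot belongs to $s$ and has
$\mu^*\in B$ with probability at least $c|B|$.
\item[(b)] A natural packet with $\mu^*\le4a$ has $\gamma P^*\le C\mu^*$. Its
mean can be changed to any $\mu\in[0,5a]$ with regret at most
$C(\mu-\mu^*)^2$. The change in power divided by $\mu-\mu^*$ lies in $[c,C]$.
\item[(c)] Let $0<\mu\le p\le\min\{a,\zeta/2\}$. A slot belongs to $s$ and has
$\gamma^*\in[\lambda-p,\lambda]$ with probability at least $cp$. In such a
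slot, a packet of mean $\mu$ has power at most $C\mu$ and regret at most
$Cp\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\subsection{Network Control Algorithm}

The transmitter does not know the residual of a code. It tracks the
\emph{nominal residual} $r$, which is $M$ minus the means of the packets sent.
The two differ by about $\sigma\sqrt L$. An old code waits for a packet that
brings $r$ to the edge of this uncertain range, and then crosses the range in
small steps. Meanwhile, a new code absorbs all other natural packets.

Keeping a nearly full bin open for a well-fitting item is familiar from
bounded-space bin covering \cite{Asg}. Our acceptance window widens toward a
deadline, as in the Cayley--Moser stopping problem \cite{Moser}. Our step
sizes are graded in the spirit of inspection schedules \cite{Keller}.

Let $N=\lfloor cL\rfloor$, with $c$ small enough that $6N\le L$ and
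$3Nx^*+2N^{2/3}\le L$. We assume that $L$ exceeds a large constant. Set
\begin{gather*}
u=\max\{\sigma,N^{-2}\}\sqrt N,\qquad J=\lfloor N^{1/32}\rfloor,\\
\eta=\frac{\min\{u,\sqrt u\}}{\sqrt N},\quad
p=\frac{\max\{1,\sqrt u\}}{\sqrt N},\quad
\epsilon=\sqrt{\frac\eta N},\\
\eta_j=A\eta(1+|j|)^4,\qquad p_j=p(1+|j|)^{-2}
\end{gather*}
for $|j|\le J$, where $A\ge1$ is a large constant. These parameters satisfy
\begin{equation}\label{eq:par}
\begin{gathered}
\eta p=u/N,\qquad N^{-2}\le\eta\le p\le N^{-1/4},\\
Ju\le N^{17/32},\qquad \eta_j\le C\min\{N^{-3/8}u,N^{-1/8}\}.
\end{gathered}
\end{equation}
A \emph{frame} has three phases of $N$ slots each, and an \emph{epoch} has
$N^3$ frames. The following rules are applied separately for each receiver, in
the slots that belong to it.

\smallskip
\noindent\underline{\textbf{Two-Buffer Algorithm (TBA):}}
\begin{itemize}
\item \textbf{Encoding control:} At the start of a frame, let $r_{old}$ be the
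nominal residual of the code carried over from the previous frame, or $0$ if
there is none. This is the \emph{old} code. The \emph{new} code has size
\[
M=3Nx^*+2N^{2/3}-r_{old}.
\]
At the end of the frame, drop the old code if it is undecoded. Carry over the
new code if its nominal residual lies in $[N^{2/3},3N^{2/3}]$ and the epoch
continues. Otherwise drop it.

\item \textbf{Scheduling of the old code:} Let $r$ be its current nominal
residual. If a phase ends before its task is done, the code receives no more
packets.

\emph{Phase 1.} Take natural packets with $\mu^*\in[a,2a]$ until
$r-Ju\le3a$. At that point $r-Ju\in(a,3a]$.

\emph{Phase 2.} Let $i$ be the number of slots left in the phase, including
the current one. Take the first natural packet with
\[
|\mu^*-(r-Ju)|\le\min\{a,A/i\},
\]
and adjust its power so that $r$ becomes exactly $Ju$.

\emph{Phase 3.} The code is in \emph{zone} $j$ if $(j-1)u<r\le ju$. If
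$\eta_j\ge p_j$, take natural packets with $\mu^*\in[\eta_j/2,\eta_j]$.
Otherwise, send packets of mean $\eta_j$ in idle slots with
$\gamma^*\ge\lambda-p_j$. Stop at the ACK, or when $r\le-Ju$.

\item \textbf{Scheduling of the new code:} It takes every natural packet that
the old code does not take.

\item \textbf{Power balancing:} A sign $\chi=\pm1$, common to all receivers, is
drawn independently for each epoch. Each packet of a new code with
$\mu^*\in[a,2a]$ has its mean changed to $\mu^*+\chi\epsilon$.
\end{itemize}
If a code is acknowledged before its Phase 3, its schedule continues with
dummy packets, which we count as its waste. Every code is closed within
$6N\le L$ slots and has $M\le L$.

\subsection{Performance Analysis}

\emph{Step One} shows that the schedule of a code is almost always completed.
\emph{Step Two} bounds the loss and sets the law of $\chi$.

\subsubsection{Step One}
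Call the list of a code \emph{good} if, with its ACK suppressed, the code is
carried over and reaches $r\le-Ju$ in Phase 3.

\begin{lemma}\label{lem:good}
The list of a code that is not opened in the last frame of an epoch is good
with probability at least $1-CN^{-6}$.
\end{lemma}
\begin{proof}
Phase 1 needs at most $3N^{2/3}/a$ packets, and each slot supplies one with
probability at least $c$. It fails with probability at most $e^{-cN}$.

In Phase 2, take $A$ large. By Lemma~\ref{lem:weak}(a), the acceptance
probability is at least $6/i$ whenever $i\ge A/a$. For such $i$, the
probability of no acceptance while more than $i$ slots remain is at most
$\prod_{k=i+1}^N(1-6/k)$. Hence, for all $i\ge0$, this probability is at most
\begin{equation}\label{eq:wait}
C\big((i+1)/N\big)^6.
\end{equation}
In particular, Phase 2 fails with probability at most $CN^{-6}$.

In zone $j$, each slot supplies a packet with probability at least $cp_j$, and
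$3u/\eta_j$ packets suffice to leave the zone. In
$\lfloor N/(4(1+|j|)^2)\rfloor$ slots, the expected supply is at least
\[
cNp(1+|j|)^{-4}=cAu/\eta_j\ge6u/\eta_j
\]
for large $A$. By the Chernoff bound and \eqref{eq:par}, these slots suffice
except with probability $\exp(-cN^{3/8})$. Their total over all zones is less
than $N$.

It remains to check that a new code is carried over. By Bernstein's
inequality, the natural means of a receiver in one frame sum to
$3Nx^*\pm N^{3/5}$, except with probability $2\exp(-cN^{1/5})$. Unless Phase 1
of the old code fails, the old code takes $r_{old}+O(Ju+1)$ of this sum. Power
balancing changes the rest by at most $3N\epsilon\le3N^{3/8}$. The new code
therefore ends the frame with $r=2N^{2/3}+O(N^{3/5})$.
\end{proof}

\subsubsection{Step Two}
The loss of a frame turns out to be of the order of the smallest step in
Phase 3.

\begin{lemma}\label{lem:loss}
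For either sign $\chi$, the expected regret and waste per frame, averaged over
an epoch, is at most $C\eta$. The expected power, averaged over an epoch, is
above $P_{av}$ for $\chi=1$ and below $P_{av}$ for $\chi=-1$.
\end{lemma}
\begin{proof}
\emph{Regret.} The adjustment of the mean in Phase 2 is at most $A/i$. By
\eqref{eq:wait}, its second moment is $O(N^{-2})$, so its expected regret is
$O(\eta)$. Idle slots are used only if $\eta<p$, that is, only if $u<1$. The
means sent in one zone sum to at most $2u$. Hence idle slots cost at most
$C\sum_jp_ju\le Cpu=C\eta$. Power balancing costs at most
$CN\epsilon^2=C\eta$. All other decisions have zero regret.

\emph{Waste.} Fix a good list. Let $\xi_k=\sum_{i\le k}(I_i-\mu_i)$, and let
$r_k$ be the nominal residual after $k$ packets. The first $k$ packets suffice
for decoding exactly when $\xi_k\ge r_k$. Since $k\le6N$,
Lemma~\ref{lem:ch}(b) gives
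\[
\Pr\{|\xi_k|\ge xu\}\le2e^{-cx^2}.
\]
Thus the code is decoded in Phase 3, except with probability $4e^{-cJ^2}$.

Decoding by a packet of zone $j$ requires $\xi<ju$ before the first packet of
that zone, and $\xi>(j-2)u$ after its last packet. This has probability at
most $Ce^{-cj^2}$. Given that a packet of zone $j$ decodes the message, the
expected overshoot is at most $\gamma P\le C\eta_j$, by
Lemmas~\ref{lem:ch}(a) and~\ref{lem:weak}. The expected overshoot in Phase 3
is therefore at most
\[
C\sum_j\eta_je^{-cj^2}\le C\eta.
\]

The exceptional events, including a list that is not good, have probability
$O(N^{-6})$. The information sent in two frames has second moment $O(N^2)$. By
the Cauchy--Schwarz inequality, these events add $O(N^{-2})$ to the expected
waste. The last code of an epoch wastes $O(N)$, which is again $O(N^{-2})$ per
frame.

\emph{Power.} We compare the expected energy of a frame with that of its
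natural packets. The old code takes $O(N^{2/3})$ packets with
$\mu^*\in[a,2a]$, so the new code takes at least $cN$ of them on average.
Power balancing thus shifts the energy in the direction of $\chi$ by at least
$cN\epsilon=c\sqrt{N\eta}$. Phase 2 shifts it by $O(1/N)$. Idle slots, used
only when $u=\eta\sqrt N$, shift it by
$O(Ju)=O(J\sqrt\eta\,\sqrt{N\eta})$. By \eqref{eq:par}, the last two shifts
are $o(\sqrt{N\eta})$, uniformly in $\sigma$.
\end{proof}

Choose the law of $\chi$ so that the average power is exactly $P_{av}$. The
epochs are i.i.d.\ and the receivers are treated symmetrically, so
Lemma~\ref{lem:acc} bounds the gap by $C\eta/N\le C(L^{-3}+g)$. For bounded
$L$, a bound of this form is trivial. We have proved the following.

\begin{Theorem}\label{thm:alg}
If $\sigma^2\le\lambda-\zeta$, then
\[
G_2(\sigma,L)\le C\big(L^{-3}+\min\{\sigma/L,\sqrt\sigma L^{-5/4}\}\big).
\]
For $L$ above a constant, Algorithm TBA is admissible and attains this bound.
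\end{Theorem}

\section{Limits of Network Control}

We now allow any $\sigma\in(0,1]$. Fix an admissible policy and a horizon $T$,
and write $\Lambda=\Lambda_T$ and $y=y(\gamma^*)$. A policy with small loss
must send many packets of moderate size. We show in three ways that such
packets force a loss.

\begin{lemma}\label{lem:reg}
There are positive constants $\gamma_1,\mu_1,b,q,A_0$ and a width
$w=c\sigma\le\min\{b,\sigma\sqrt b\}$ with the following properties. Call a
packet \emph{regular} if $\gamma\le\gamma_1$ and $\mu\ge\mu_1$.
\begin{enumerate}
\item[(a)] The expected number of regular packets is at least $cT-C\Lambda$.
\item[(b)] For a regular packet, the law of $I$ is a mixture that gives weight
$q$ to the uniform law on $[v-w,v+w]$, for some center $v\ge2b$.
\item[(c)] For a regular packet and any $R\ge0$,
\[
E\{(I-R)^+\}+\Pr\{b\le I<R\}\ge c\sigma\ell.
\]
\item[(d)] For any $\beta,\eta>0$, a packet with $\mu\le\eta$ has regret
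$d\ge\beta\mu$, unless $|y|\le A_0\max\{\beta,\eta\}$. If $\rho\ge\rho_0$,
then $\Pr\{|y|\le x\}\le Cx$ for all $x>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

\subsection{The Cost of an Unknown Residual}

A code must cross the range in which its true residual may lie. Large steps
cause overshoot. Small steps cause regret, except in the rare slots near the
cutoff. To quantify this for every policy, we reveal all the noise except the
uniform components in Lemma~\ref{lem:reg}(b). Separating such a component is a
standard splitting device; see, e.g., \cite{Nummelin}.

\begin{lemma}\label{lem:hid}
Let $1\le m\le\infty$, $0<\beta\le1$, and $\eta=\beta\sigma\sqrt L\le1$. Then
\begin{equation}\label{eq:hid}
\frac\Lambda T\ge\frac{c\eta}L
-C\beta\eta\Pr\big\{|y|\le A_0\max\{\beta,\eta\}\big\},
\end{equation}
where $c$ and $C$ do not depend on $m$ or $\beta$.
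\end{lemma}
\begin{proof}
Let the \emph{cost} of a code be its waste, plus $\beta\mu$ for each packet of
mean $\mu\le\eta$ sent to it. By Lemma~\ref{lem:reg}(d), the expected total
cost is at most $\Lambda+T\beta\eta\Pr\{|y|\le A_0\max\{\beta,\eta\}\}$. Fix a
list as in Section~\ref{sec:lists}, and let $\Gamma$ be the expected cost of
its code. We show that
\begin{equation}\label{eq:percode}
E\{\text{regular packets sent to the code}\}\le CL\Gamma/\eta.
\end{equation}
Summing over codes and using Lemma~\ref{lem:reg}(a) then gives \eqref{eq:hid}.

Mark each regular packet on the list as \emph{hidden}, independently with
probability $q$. A hidden packet carries $v_k+wV$, with an independent $V$
uniform on $[-1,1]$. An unmarked regular packet follows the other component of
its mixture. Let $W_k$ be the information in the first $k$ packets. Let
$\tilde W_k$ be the same sum with each hidden packet replaced by its center.
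Let $\nu$ be the number of hidden indices $k$ with $\tilde W_k\le M$. By
\eqref{eq:cap}, $\nu\le L/(2b)$. We claim that
\begin{equation}\label{eq:nu}
\Gamma\ge c\beta\sigma\sqrt n\,\Pr\{\nu\ge n\},\qquad1\le n\le L/(2b).
\end{equation}

To prove this, condition on the marks and the unhidden values up to the $n$th
hidden index $k$, and suppose that $\nu\ge n$. Then
\[
M-W_k=r_0-w(V_1+\dots+V_n)
\]
with a known $r_0\ge0$. The sum of the $V_i$ has a symmetric unimodal density.
It lies in $[\sqrt n/2,\sqrt n]$ with probability at least $c$, since this
probability is positive for each $n$ and has a positive limit. Put
$\omega=w\sqrt n/4$. It follows that $M-W_k$ has density at least $c/\omega$
on $[r_0,r_0+2\omega]$. Note that $\beta\omega\le\min\{\eta,\omega\}$.

Renumber the later packets on the list as $1,\dots,k'$. They are independent
of everything considered so far. Let $0=Z_0\le\dots\le Z_{k'}$ be their
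partial sums. Let $\Delta(r)$ be the excess over $r$ of the first $Z_i\ge r$,
or $0$ if there is none. If $M-W_k=r>0$, the code is still undecoded and holds
at least $b$. Its cost is then at least
\[
F(r)=\Delta(r)+b1_{\{Z_{k'}<r\}}
+\beta\sum_i\mu_i1_{\{\mu_i\le\eta,\,Z_{i-1}<r\}}.
\]
Define
\begin{align*}
e_i&=1_{\{r_0\le Z_{i-1}\le r_0+\omega\}},& Y_i&=\min\{I_i,\omega\},\\
D&=1_{\{Z_{k'}\le r_0+\omega\}},& Y_0&=\min\{\Delta(r_0),\omega\}.
\end{align*}
Either $D=1$ or the partial sums cross $[r_0,r_0+\omega]$. Hence
\begin{equation}\label{eq:cover}
Y_0+\sum_{i\ge1}e_iY_i+\omega D\ge\omega.
\end{equation}
The graph of $\Delta$ is a sawtooth. Over $[r_0,r_0+2\omega]$, the region
below it contains disjoint right triangles with legs $Y_0$ and $e_iY_i$. We
bound the other terms of $F$ on $(r_0+\omega,r_0+2\omega]$, and obtain
\begin{multline}\label{eq:saw}
\int_{r_0}^{r_0+2\omega}F(r)\,dr\ge\tfrac12Y_0^2+b\omega D\\
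+\sum_{i\ge1}e_i\Big(\tfrac12Y_i^2+\beta\omega\mu_i1_{\{\mu_i\le\eta\}}\Big).
\end{multline}
The $i$th bracket is independent of $e_i$, and its mean is at least
$\beta\omega E\{Y_i\}/32$. For $\mu_i\le\eta$, this holds because
$\mu_i\ge E\{Y_i\}$. For $\mu_i>\eta$, it holds because
$E\{Y_i^2\}\ge E\{Y_i\}^2$ and, by Lemma~\ref{lem:ch}(a),
$E\{Y_i\}\ge\min\{\eta/2,\omega\}/8\ge\beta\omega/16$.

Moreover, $Y_0^2\ge\beta\omega(Y_0-\omega/4)$ and $\beta\omega\le1$. By
\eqref{eq:cover}, the mean of \eqref{eq:saw} is thus at least
$c\beta\omega(\omega-\omega/4)$. Multiplying by the density bound $c/\omega$
proves \eqref{eq:nu}. Summing $\Pr\{\nu\ge n\}$ over $n$ gives
\[
E\{\nu\}\le C\Gamma\sqrt L/(\beta\sigma)=CL\Gamma/\eta.
\]

Let $H$ be the number of hidden packets actually sent. At the $(2\nu+2)$nd
hidden index, if it exists, we have $\tilde W>M+2b(\nu+1)$. Since $w\le b$,
this gives $W>M$. Therefore $H\le2\nu+2$, and
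\[
H\le4\nu+2\cdot1_{\{\nu=0,\,H\ge1\}}.
\]
The event $\{\nu=0,H\ge1\}$ is independent of $V_1$, and on it the waste is at
least $wV_1^+$. Its probability is at most $4\Gamma/w\le CL\Gamma/\eta$.
Finally, $E\{H\}$ is $q$ times the left side of \eqref{eq:percode}, which
proves that inequality.
\end{proof}

\subsection{The Cost of Few Buffers}

The next two losses arise from the randomness of future estimates. With one
buffer, a nearly finished code prevents its receiver from using a strong slot.
With $m$ buffers, the natural mean fits one of the open residuals to within
$\delta$ in only an $O(m\delta)$ fraction of the slots. Finishing one code per
$L$ slots then forces a mismatch of order $1/L$, whose correction has regret
of order $1/L^2$.

\begin{lemma}\label{lem:one}
If $m=1$ and $\rho\ge\rho_0$, then $\Lambda\ge cT\min\{\sigma\ell,1/L\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:one}.
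\end{proof}

\begin{lemma}\label{lem:fit}
Let $m<\infty$ and $\rho\ge\rho_0$. There is a constant $c_0>0$ such that
$\sigma\le c_0L^{-2}$ implies $\Lambda\ge cT\min\{\sigma,L^{-3}\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fit}.
\end{proof}

\subsection{The Optimal Utility Gap}

\begin{Theorem}\label{thm:one}
For all $L\ge1$ and $e^{-L}\le\sigma\le1$,
\[
G_1(\sigma,L)=\Theta\Big(\min\Big\{\sigma\sqrt{\ln(e/\sigma)},\ 1/L\Big\}\Big).
\]
The lower bound, and the upper bound $C/L$, hold for all $\sigma\in(0,1]$.
\end{Theorem}
\begin{proof}
Suppose first that $\sigma^2\ge\lambda+\zeta$. Then $y\ge\zeta$ in every slot.
Apply Lemma~\ref{lem:hid} with $\beta=\theta/\sqrt L$ and $\eta=\theta\sigma$,
for a constant $\theta<\min\{1,\zeta/A_0\}$. The probability in \eqref{eq:hid}
is zero, so
\begin{equation}\label{eq:noidle}
G_\infty(\sigma,L)\ge c/L\qquad\text{if }\sigma^2\ge\lambda+\zeta.
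\end{equation}
By Lemma~\ref{lem:ch}(d), this gives the lower bound for $\rho<\rho_0$.
Lemma~\ref{lem:one} gives it for $\rho\ge\rho_0$.

Both upper bounds use exactly the natural packets, together with
Lemma~\ref{lem:acc}. For the first, give every code the size $M=cL$. Lorden's
inequality \cite{Lorden} states that a random walk with i.i.d.\ nonnegative
steps $I$ overshoots any level by at most $E\{I^2\}/E\{I\}$ on average. Here
this ratio is at most $C$. By Wald's identity, the mean block-size is at most
$(M+C)/(Sx^*)$, which is at most $L$ for small $c$ and large $L$. At most
$Sx^*/M$ codes are decoded per slot on average, so the gap is at most $C/L$.
For bounded $L$, this bound is trivial.

For the second, use one-packet codes of size
\[
M=\min\big\{(\mu^*-\sigma\ell\sqrt{P_{peak}})^+,\,L\big\},
\]
and drop those that fail. By Lemma~\ref{lem:ch}(b), a code fails with
probability at most $\sigma$. The expected waste per slot is therefore at most
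$C\sigma\ell+E\{(\mu^*-L)^+\}$. The last term is at most
$e^{-L}E\{e^{\mu^*}\}\le Ce^{-L}\le C\sigma$.
\end{proof}

\begin{Theorem}\label{thm:many}
Fix $\zeta>0$, and let $L\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\sigma^2\le\lambda-\zeta$ and $2\le m<\infty$. If
$\sigma\ge L^{-3}$, then
\[
G_m(\sigma,L)=\Theta\Big(\frac1{L^3}
+\min\Big\{\frac\sigma L,\frac{\sqrt\sigma}{L^{5/4}}\Big\}\Big).
\]
If $\sigma\ge L^{-2}$, the same formula holds for $m=\infty$. If
$\sigma<L^{-3}$, then $G_m(\sigma,L)\ge c\sigma$ for finite $m$.
\item[(b)] If $\sigma^2\ge\lambda+\zeta$, then $G_m(\sigma,L)=\Theta(1/L)$ for
all $1\le m\le\infty$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (b) follows from \eqref{eq:noidle} and Theorem~\ref{thm:one}. The upper
bound in (a) is Theorem~\ref{thm:alg}. For the lower bound, note that
$\rho\ge\rho_0$. Apply Lemma~\ref{lem:hid} with
\[
\beta=\theta L^{-1/2}\min\{1,(\sigma\sqrt L)^{-1/2}\}.
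\]
Then $\eta/L=\theta g$ and $\beta\max\{\beta,\eta\}=\theta^2/L$. By
Lemma~\ref{lem:reg}(d),
\[
\Lambda/T\ge(c-C\theta^2)\,\theta g.
\]
A small constant $\theta$ gives $G_\infty\ge cg$. If $\sigma\ge cL^{-2}$, then
$L^{-3}\le Cg$ and we are done. For $\sigma\le c_0L^{-2}$,
Lemma~\ref{lem:fit} supplies the term $\min\{\sigma,L^{-3}\}$.
\end{proof}

\begin{table}[t]
\centering
\caption{Order of the optimal gap. The first three rows assume
$\sigma^2\le\lambda-\zeta$.}\label{tab}
\begin{tabular}{lcc}
\toprule
CSI error & $m=1$ & fixed $m\ge2$\\
\midrule
$L^{-3}\le\sigma\le L^{-2}$ & $\sigma\ell$ & $L^{-3}$\\
$L^{-2}\le\sigma\le L^{-1/2}$ & $\min\{\sigma\ell,1/L\}$ & $\sigma/L$\\
$L^{-1/2}\le\sigma$ & $1/L$ & $\sqrt\sigma L^{-5/4}$\\
$\sigma^2\ge\lambda+\zeta$ & $1/L$ & $1/L$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} collects the results for large $L$. In its second row, the
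gains from CSI and from block-size multiply. Since $\lambda\le1/P_{av}$, the
last row includes $\rho=0.8$ at $12$ dB, the main operating point simulated in
\cite{Sun}. It also includes the case of no CSI.

\section{Conclusion}

We have determined how far the $O(1/L)$ utility gap of \cite{Sun} can be
improved for identical receivers with i.i.d.\ Rayleigh fading and bounded
message size. With one decoder buffer, only the better of CSI accuracy and
block-size affects the order of the gap. With two buffers they combine, if the
CSI is accurate enough for water-filling to leave some slots idle.

The results give orders of growth and not sharp constants. Algorithm TBA needs
large $L$ and knowledge of the channel law, and we have not simulated it. For
finite $m\ge2$ and $e^{-L}\le\sigma<L^{-3}$, our bounds differ by the factor
$\ell$. The transition near $\sigma^2=\lambda$ also remains open for $m\ge2$.

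\appendices

\section{Proof of Lemma~\ref{lem:ch}}\label{app:ch}

Given $\gamma$, we may write $h=\alpha+\sigma z$ with
$\alpha=\sqrt{\gamma-\sigma^2}$. The gain $X=|h|^2$ has $E\{X\}=\gamma$ and
$E\{X^2\}\le2\gamma^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pr\{X\ge\gamma/2\}\ge1/8.
\end{equation}

(a) Jensen's inequality gives $\mu\le\ln(1+\gamma P)\le\gamma P$. On the event
in \eqref{eq:pz}, $I\ge\frac12\ln(1+\gamma P)\ge\mu/2$. The map
$r\mapsto\ln(1+Pr^2)$ is $\sqrt P$-Lipschitz, and
$\big||h|-\sqrt\gamma\big|\le\sigma(1+|z|)$. This bounds
$|\mu-\ln(1+\gamma P)|$.

The density of $X$ is proportional to
$e^{-x/\sigma^2}\mathcal I_0(2\alpha\sqrt x/\sigma^2)$, where $\mathcal I_0$
is the modified Bessel function. It is log-concave, by the product formula
$\mathcal I_0(\sqrt x)=\prod_k(1+x/j_k^2)$ over the positive zeros $j_k$ of
the Bessel function of order zero. The survival function of $X$ is then
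log-concave as well, so $E\{X-x\,|\,X\ge x\}\le E\{X\}$ for $x\ge0$. Since $I$
is an increasing $P$-Lipschitz function of $X$, the overshoot bound follows.

(b) A $\kappa$-Lipschitz function of independent $\mathcal{CN}(0,1)$ variables
deviates from its mean by at least $t$ with probability at most
$2e^{-t^2/\kappa^2}$ \cite[Theorem~5.6]{BLM}. Here
$\kappa=\sigma\sqrt{nP_{peak}}$.

(c), (d) If $P^*>0$, optimality and Jensen's inequality give
\[
\lambda\le E\Big\{\frac X{1+P^*X}\Big\}\le\frac\gamma{1+\gamma P^*}.
\]
Hence $P^*\le(1/\lambda-1/\gamma)^+=y^+/\lambda$, and $\lambda\le1/P_{av}$.

With probability at least $q_0=1-P_{av}/P_{peak}$, we have
$P^*(\gamma^*)<P_{peak}$. Since $\gamma^*\ge\min\{1,|\hat h_1|^2\}$, we also
have $\Pr\{\gamma^*<q_0/2\}\le q_0/2$. So $P^*(\gamma)<P_{peak}$ for some
$\gamma\ge q_0/2$. At this $\gamma$, optimality and \eqref{eq:pz} give
$\lambda\ge E\{X/(1+P_{peak}X)\}\ge c$.

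From $\ln(1+x)\ge x-x^2/2$, we get $\mu-\lambda P\ge\gamma Py-(\gamma P)^2$.
For $y>0$, take $\gamma P=\kappa y$ with
$\kappa=\min\{1/2,\lambda P_{peak}\}$. This power is feasible, and it gives
$\phi\ge\kappa y^2/2$. It follows that
$Sx^*\ge E\{\phi(\gamma^*)\}\ge c_1\lambda^2P_{av}^2$. The upper bound on
$x^*$ was noted in Lemma~\ref{lem:acc}.

Finally, the bound on $P^*$ and $E\{\gamma^*-\sigma^2\}\le S\rho$ give
\[
P_{av}\le(1/\lambda-1/\sigma^2)^++S\rho/\sigma^4.
\]
If $\rho<\rho_0=\min\{1/2,P_{av}/(8S)\}$, the last term is at most $P_{av}/2$.
Then $\sigma^2-\lambda\ge\lambda\sigma^2P_{av}/2\ge c$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Consider $\gamma\in[\lambda-\zeta/2,\lambda+1]$. Here
$\gamma-\sigma^2\ge\zeta/2$. Since $\rho\ge\rho_0$, the density of $\gamma^*$
is at least $c$ on this interval. The owner of the slot is uniform and
independent of $\gamma^*$. By \eqref{eq:pz} and $E\{X^2\}\le2\gamma^2$, both
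\[
\partial_P\mu=E\Big\{\frac X{1+PX}\Big\},\quad
-\partial_P^2\mu=E\Big\{\frac{X^2}{(1+PX)^2}\Big\}
\]
lie in $[c,C]$ for $0\le P\le P_{peak}$.

Choose $a$ so that $\mu(\gamma,P_{peak})\ge5a$ on this interval and
$\mu^*(\gamma)\ge5a$ for $\gamma\ge\lambda+1$. The second requirement can be
met because $\mu^*\ge\phi\ge c_1y^2$ there.

(a) On $[\lambda,\lambda+1]$, the functions $\mu$ and $\partial_P\mu$ are
$C$-Lipschitz in $\alpha$. They are also $C$-Lipschitz in $\gamma$, because
$\alpha\ge\sqrt\zeta$. By strong concavity, $P^*$ and $\mu^*$ are
$C$-Lipschitz too. Since $\mu^*(\lambda)=0$ and $\mu^*(\lambda+1)\ge5a$, the
preimage of $B$ has measure at least $c|B|$.

(b) If $0<\mu^*\le4a$, then $\gamma\in(\lambda,\lambda+1)$ and $P^*$ is an
interior maximizer. The claims follow from the two derivative bounds.

(c) The probability bound follows from the density bound. The bound on
$\partial_P\mu$ gives $P\le C\mu$. Hence
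\[
d=\lambda P-\mu\le(\lambda-\gamma)P+\gamma^2P^2\le Cp\mu.\eqno\square
\]

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

(a) With probability at least $P_{av}/(2P_{peak})$, we have
$P^*(\gamma^*)\ge P_{av}/2$. By Lemma~\ref{lem:ch}(c), this implies
$\phi(\gamma^*)\ge2\mu_1$ for a constant $\mu_1$. Let
$\gamma_1=4SP_{peak}/P_{av}$. By Markov's inequality, the event
$\{\phi(\gamma^*)\ge2\mu_1,\ \gamma^*\le\gamma_1\}$ has probability at least
$P_{av}/(4P_{peak})$. In such a slot, either a regular packet is sent or
$d\ge\mu_1$.

(b) Since $\mu\le\gamma P$, a regular packet has $\gamma,P\in[c,C]$. Let
$f(r)=\ln(1+Pr^2)$. On $[\sqrt\gamma/2,3\sqrt\gamma]$, we have
$c\le f'\le C$ and $f\ge2b$ for a constant $b$. This range contains
$[\alpha+\sigma,\alpha+2\sigma]$. For $r$ in the latter interval, the circle
$|h|=r$ has an arc of length $2\sigma$ within distance $3\sigma$ of $\alpha$.
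So $|h|$ has density at least $2e^{-9}/(\pi\sigma)$ there. Hence $I=f(|h|)$
has density at least $c/\sigma$ on an interval of length $c\sigma$ lying above
$2b$.

(c) It suffices to find $x$ with
\[
\Pr\{b\le I\le x\}\ge c\sqrt\sigma,\qquad\Pr\{I\ge x+c\sigma\ell\}\ge c.
\]
The first bound handles $R>x$, because $\sqrt\sigma\ge\sigma\ell$. The second
handles $R\le x$. If $\sigma$ exceeds a small constant, take $x=v$ from (b).

Otherwise $\alpha-\sigma(\ell/2+2)\ge\sqrt\gamma/2$, and we take
$x=f(\alpha-\sigma\ell/2)$. The second bound follows from
$\Pr\{|h|\ge\alpha\}\ge1/2$. For the first, note that $b\le I\le x$ whenever
$z$ lies in the unit disc centered at $-(\ell/2+1)$. This has probability at
least $e^{-(\ell/2+2)^2}\ge e^{-\ell^2/2-8}\ge c\sqrt\sigma$.

(d) Since $\mu\le\gamma^*P$, Lemma~\ref{lem:ch}(c) gives
$d\ge c_1(y^+)^2-y\mu$. Let $A_0=2/c_1$. If $y\le-\beta$, then
$d\ge\beta\mu$. If $y\ge A_0\max\{\beta,\eta\}$, then
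$d\ge y(2\eta-\mu)\ge\beta\mu$. For $x\le1/2$, the event $|y|\le x$ implies
$|\gamma^*-\lambda|\le2\lambda x$, and $\gamma^*$ has density at most
$S/\rho$. For $x>1/2$, the last claim is trivial.\hfill$\square$

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

A code becomes \emph{$\delta$-committed} when it first ends a slot with
information at least $b$ and residual greater than $\delta$. It keeps this
label afterwards. Let $K(\delta)$ be the expected number of such codes. At
most $\Lambda/b$ of them are dropped, in expectation.

Whatever the past, a regular packet carries at least $\mu_1/2$ with
probability at least $1/8$. By \eqref{eq:cap}, this happens at most $CL$ times
to one code. Hence
\begin{multline}\label{eq:count}
E\{\text{regular packets sent to $\delta$-committed codes}\}\\
\le CLK(\delta).
\end{multline}
These facts hold for every $m$.

Now let $m=1$, $\delta=0$, and $K=K(0)$. We show that $K\le C\Lambda$. For
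$i\ge1$, let $\tau_i$ be the expected number of pairs of a committed code and
a slot that it begins with residual in $(i-1,i]$. For $k\ge0$, consider the
event
\[
\mathcal E_s(k)=\Big\{\phi(\gamma_s)\ge k+1+\max_{s'\ne s}\phi(\gamma_{s'})\Big\},
\]
where an empty maximum is $0$. These events are disjoint for different $s$ and
independent of the past. We have $\rho\ge\rho_0$ and
$\ln(1+\gamma P_{peak})-C\le\phi(\gamma)\le\gamma P_{peak}$. So each event has
probability at least a constant $q_k>0$.

Suppose that receiver $s$ begins a slot with an open committed code, and that
$\mathcal E_s(0)$ occurs. Then the code is dropped, or it receives a packet of
mean at least $1/2$, or $d\ge1/2$. In the second case, the residual falls by at
least $1/4$ with probability at least $1/8$. A code has at most four such
falls starting in $(i-1,i]$. Therefore
\begin{equation}\label{eq:tau}
q_0\tau_i\le33K+2\Lambda\qquad\text{for every }i.
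\end{equation}

Suppose instead that the residual is $R\le k$ and that $\mathcal E_s(k)$
occurs. Unless the code is dropped, it occupies the only buffer of $s$. If it
is served, then $d+E\{(I-R)^+\}\ge\phi(\gamma_s)-R\ge1$. If it is not served,
then $d\ge1$. Therefore
\begin{equation}\label{eq:low}
q_k\sum_{i\le k}\tau_i\le\Lambda/b+\Lambda.
\end{equation}

A code with residual above $i-1$ is decoded in the next slot with probability
at most $\pi_i=\exp(-(e^{i-1}-1)/P_{peak})$. Every committed code is dropped
or decoded, so
\[
K\le\Lambda/b+\sum_{i\le k}\tau_i+\sum_{i>k}\pi_i\tau_i.
\]
Choose a constant $k$ with $33\sum_{i>k}\pi_i\le q_0/2$. Then \eqref{eq:tau}
and \eqref{eq:low} give $K\le C\Lambda$.

A packet with $b\le I<R$ commits its code. By Lemma~\ref{lem:reg}(c), the
expected number of regular packets sent to codes not yet committed is thus at
most $C(\Lambda+K)/(\sigma\ell)$. With \eqref{eq:count} and
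Lemma~\ref{lem:reg}(a), we obtain
$cT\le C\Lambda\,(L+1/(\sigma\ell))$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

We use the notation of Appendix~\ref{app:one}. We first prove that, for a
small constant $c_2$,
\begin{equation}\label{eq:K}
K(\delta)\le\frac{C\Lambda}{\beta\delta}+C\beta T
\end{equation}
whenever $0<\delta\le\beta\le1$ and $\sigma\le c_2\beta^2$.

\subsection{Proof of \eqref{eq:K}}

The concave function $\psi(x)=x-\lambda(e^x-1)/\gamma$ is maximized on
$[0,\ln(1+\gamma P_{peak})]$ at
\[
\mu^\circ(\gamma)=\min\{(\ln(\gamma/\lambda))^+,\ \ln(1+\gamma P_{peak})\}.
\]
Within distance $1$ of $\mu^\circ$, we have
$-\psi''\ge e^{-1}\min\{1,\lambda P_{peak}\}$. By Lemma~\ref{lem:ch}(a), a
packet with $x=\ln(1+\gamma P)$ has $|\mu-x|\le C\sigma$ and
\[
d\ge\psi(\mu^\circ)-\psi(x)-C\sigma
\ge c\min\{1,(x-\mu^\circ)^2\}-C\sigma.
\]
For small $c_2$, it follows that
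\begin{equation}\label{eq:quad}
|\mu-\mu^\circ(\gamma)|\ge\beta\quad\Longrightarrow\quad d\ge c\beta^2.
\end{equation}

Call a slot \emph{special} if $|y|\le A_0\beta$, or if some receiver $s$
begins it with an open code whose residual $R$ satisfies
\[
\mu^\circ(\gamma_s)>0\quad\text{and}\quad|R-\mu^\circ(\gamma_s)|\le3\beta.
\]
Since $\rho\ge\rho_0$, both $\ln\gamma_s$ and $\ln(1+\gamma_sP_{peak})$ have
densities at most $C$. There are at most $mS$ open residuals, and they are
independent of the current estimates. So a slot is special with probability at
most $C\beta$.

If slot $t$ serves a previously opened code with residual $R$, let
\[
D[t]=\min\{R,\delta\}-\min\{(R-I)^+,\delta\}.
\]
Otherwise let $D[t]=0$. Then $0\le D[t]\le\min\{I,\delta\}$, and $D[t]=0$
unless $I>R-\delta$. Each $\delta$-committed code that is decoded contributes
$\delta$ to $\sum_tD[t]$. Hence
\begin{equation}\label{eq:D}
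\delta\,(K(\delta)-\Lambda/b)\le\sum_{t<T}E\{D[t]\}.
\end{equation}

Special slots contribute at most $C\beta\delta T$ to this sum. Consider any
other slot that serves a previously opened code. Condition on the entire past,
the current estimates, and the decision. One of the following cases applies.
\begin{itemize}
\item If $\mu\le\beta$, then $E\{D[t]\}\le\mu\le d/\beta$, by
Lemma~\ref{lem:reg}(d).
\item If $|\mu-\mu^\circ|\ge\beta$, then $D[t]\le\beta\le Cd/\beta$, by
\eqref{eq:quad}.
\item If $R<\mu-2\beta$, then $D[t]\le\beta\le E\{(I-R)^+\}$.
\item If $R>\mu+2\beta$, then Lemma~\ref{lem:ch}(b) gives
$E\{D[t]\}\le\delta\Pr\{I>\mu+\beta\}\le C\delta\sigma^2/\beta^2\le
C\beta\delta$.
\end{itemize}
Indeed, outside the first two cases we have $\mu^\circ>0$. The slot is not
special, so $|R-\mu^\circ|>3\beta$ and $|R-\mu|>2\beta$. The right side of
\eqref{eq:D} is therefore at most $C\Lambda/\beta+C\beta\delta T$, which
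proves \eqref{eq:K}.

\subsection{Counting Regular Packets}

Let $0<\theta\le1$, $\delta_1=\theta/L$, and $\delta_2=w/2$. We divide the
regular packets into three groups, by the state of their code before the slot.

If the code is $\delta_1$-committed, \eqref{eq:count} bounds the expected
number of packets by $CLK(\delta_1)$.

If the code is $\delta_2$-committed but not $\delta_1$-committed, its residual
is at most $\delta_1\le1$. The argument for \eqref{eq:count} then gives the
bound $CK(\delta_2)$.

For any other code, let $v$ be the center in Lemma~\ref{lem:reg}(b). If
$R\le v$, the expected overshoot is at least $qw/4$. If $R>v$, the code
becomes $\delta_2$-committed with probability at least $q/4$. The expected
size of this group is at most $C\Lambda/\sigma+CK(\delta_2)$.

Apply \eqref{eq:K} with $(\beta,\delta)=(\delta_1,\delta_1)$ and with
$(\beta,\delta)=(\theta,\delta_2)$. Both choices are allowed when
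$\sigma\le c_0L^{-2}$, for $c_0$ small in terms of $\theta$. By
Lemma~\ref{lem:reg}(a),
\[
cT\le C\Lambda\Big(\frac{L^3}{\theta^2}+\frac1{\theta\sigma}\Big)+C\theta T,
\]
where $c$ and $C$ do not depend on $\theta$. A small constant $\theta$
completes the proof.\hfill$\square$

\end{document}
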